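# No Better Than a Coin Flip: Optimal Hardness of Sparsification and Adaptive Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive dropout methods optimize non-convex penalties in the hope of finding sparser models than a convex penalty would. We determine how much any polynomial-time method can gain in this way in the worst case. For every $\varepsilon>0$, it is NP-hard to distinguish a real linear system in $d$ variables that has a solution with $d^{\varepsilon}$ nonzeros from one that has no approximate solution with $d^{1-\varepsilon}$ nonzeros. Three consequences follow unless $\mathrm P=\mathrm{NP}$. First, applying one random dropout mask to the minimum $\ell_1$-norm solution is an optimal efficient way to prune, up to an arbitrarily small power of the budget. Second, the $\ell_p^p$ penalty cannot be approximated within $d^{1-p-\varepsilon}$, which matches $\ell_1$ minimization, and the variational dropout objective cannot be approximated within $d^{1-\varepsilon}$. Third, no efficient method can always find a network of any architecture that reads at most $d^{1-\varepsilon}$ inputs and appreciably beats a constant, even when $d^{\varepsilon}$ inputs predict the target perfectly. The proof combines a sum-check recursion with lossless hashing, and it uses a concave penalty as its potential function.

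## 1 Introduction

A standard way to fit a model with few nonzero weights is to solve

$$
\underset{\mathbf w\in\mathbb R^d}{\text{minimize}}\quad \mathcal L(\mathbf w)+\lambda\Omega(\mathbf w), \tag{1}
$$

where $\mathcal L$ is a loss and $\Omega$ stands in for the number of nonzeros $\|\mathbf w\|_0$. LeJeune, Javadi and Baraniuk [1] showed that, in linear regression, variational dropout, hard concrete gates and magnitude pruning all fit this form with non-convex effective penalties. Their aim was a principled way to choose among sparsity methods, and they noted that nothing guarantees the quality of the solutions these methods reach. We ask which guarantees are possible for any efficient method.

Finding the sparsest solution exactly is NP-hard [2], and so is minimizing common concave penalties [3, 4]. Pruning, however, only needs a fairly sparse solution. For real coefficients, the strongest inapproximability factor we know of is $2^{\log^{1-\varepsilon}d}$, which assumes that NP has no quasi-polynomial algorithms [5, 6, 7]. Other worst-case lower bounds require the output to be as sparse as the truth [8]. These results leave room for an algorithm that returns $d^{0.02}$ weights whenever $d^{0.01}$ suffice.

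We show that even $d^{0.99}$ weights are out of reach (Theorem 4). The reduction is deterministic, runs in polynomial time, and produces matrices with entries in $\{0,\pm1\}$. It also tolerates approximate solutions, which makes the resulting bounds sharp. In the worst case, the convex $\ell_1$ rule already achieves essentially everything that can be achieved efficiently.

Our linear systems encode signed combinations of local assignments, an idea of Dinur, Kindler, Raz and Safra [9]. The difficulty is that signed terms can cancel and hide a violated constraint. We attach to each local assignment a short *fingerprint* of the global one. A recursion modeled on the sum-check protocol [10] shows that, in a sparse solution, the fingerprint almost always determines the local assignment. A second step shortens all descriptions until they are barely longer than the logarithm of the sparsity. The hash functions are those of Kalev and Ta-Shma [11].

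For complexity theory, this settles the polynomial approximability of sparse regression. For the design of sparsity methods, it means that a proof of polynomial improvement on these $\ell_1$ guarantees must use some property of the data beyond the existence of a very sparse model.

## 2 Background

**Notation.** We write $[B]=\{1,\dots,B\}$. For a function $\mu$ on a finite set and a map $\pi$ defined on that set, the pushforward is $\pi_*\mu(x')=\sum_{x:\pi(x)=x'}\mu(x)$. Vectors over a finite field are identified with polynomials in an indeterminate $Y$. Expectations over seeds are uniform.

### 2.1 Dropout and Effective Penalties

As in [1], we take $\mathcal L(\mathbf w)=\frac1{2n}\|\mathbf y-\mathbf X\mathbf w\|_2^2$ with *standardized* data, meaning that every column of $\mathbf X\in\mathbb R^{n\times d}$ has squared norm $n$. A dropout mask $\mathbf s$ has independent entries equal to $1/\alpha_j$ with probability $\alpha_j$ and to zero otherwise. Expanding the square gives

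$$
\mathbb E\,\mathcal L(\mathbf s\odot\mathbf w)=\mathcal L(\mathbf w)+\frac12\sum_j(\alpha_j^{-1}-1)w_j^2. \tag{2}
$$

Adaptive dropout sets $\alpha_j=\eta_j/(\eta_j+\lambda)$ and minimizes (2) plus $\frac\lambda2\sum_jf(\eta_j)$ over $\mathbf w$ and $\boldsymbol\eta$. Eliminating $\boldsymbol\eta$ gives (1) with the effective penalty of [1]:

$$
\Omega(\mathbf w)=\sum_j\omega(|w_j|),\qquad \omega(t)=\inf_{\eta>0}\tfrac12\big(t^2/\eta+f(\eta)\big). \tag{3}
$$

The $\ell_1$ penalty corresponds to $f(\eta)=\eta$, and so to the rule $\alpha_j=|w_j|/(|w_j|+\lambda)$.

### 2.2 Constraint Graphs

A *constraint graph* over $\mathbb F=\mathbb F_q$ is a loopless directed graph with a map $\pi_e:\mathbb F\to\mathbb F$ on each edge. An assignment $\xi$ of field elements to the vertices satisfies the edge $e=(a,a')$ if $\pi_e(\xi_a)=\xi_{a'}$.

The PCP theorem [12, 13] gives a constant $c_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $3c_0$ fraction of the clauses. Join each clause to its three variables. For any $q\ge7$, fix a surjection from $\mathbb F$ onto the satisfying assignments of the clause, and let $\pi_e$ read off the value of the variable. The resulting graph is either *satisfiable*, or *far from satisfiable* in the sense that every assignment violates at least a $c_0$ fraction of its edges.

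**Parameters.** Let $N$ be the number of vertices plus edges. Fix a constant $\gamma<1/4$ with $1/\gamma$ an integer. Set

$$
r=\lceil\log_2N\rceil,\qquad \delta=r^{-10},\qquad \theta=1-\gamma,\qquad C=32/\gamma+4.
$$

Choose a prime $q\in[r^{32/\gamma},2r^{32/\gamma}]$. Let $m$ be the least integer with $q^m\ge N^{C/\gamma}$, and set

$$
Q=q^m,\qquad S=\lfloor Q^{1-\gamma}/2\rfloor .
$$

Then $Q$ is polynomial in $N$ and $m=\Theta(r/\log r)$. We take $N$ large throughout, so that in particular $2(m+1)\le r$. Implicit constants in Sections 2 and 3 depend only on $\gamma$.

### 2.3 Hashing and a Concave Potential

A family of maps $(h_z)_{z\in\mathbb F}$ is *$\zeta$-separating* if every set $U$ of at most $2S$ inputs has subsets $U_z$ such that $h_z$ is injective on $U_z$, and each element of $U$ lies in $U_z$ for at least a $1-\zeta$ fraction of the seeds $z$.

**Lemma 1** (after Kalev and Ta-Shma [11]). *On polynomials of degree less than $r^5$, the maps $u\mapsto u\bmod (Y-z)^m$ are $\delta$-separating.*

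Appendix A gives their argument in the form we need. The lemma separates polynomially large sets using only polylogarithmically many seeds.

We measure a real function $\mu$ by the penalty

$$
\Phi(\mu)=\sum_x|\mu(x)|^{\theta}.
$$

Since $|a+b|^\theta\le|a|^\theta+|b|^\theta$, the quantity $\Phi(\mu-\nu)$ is a metric, and $\Phi(\pi_*\mu)\le\Phi(\mu)$ for every map $\pi$. Points will be allowed to carry a *tag*, an extra coordinate that maps leave unchanged. The next lemma is a variant of the $\ell_1$ isometry property of expanders [14].

**Lemma 2.** *Let $(h_z)$ be $\zeta$-separating, and let $\mu$ be a function on tagged inputs with at most $2S$ nonzero values. Then $\mathbb E_z\Phi((h_z)_*\mu)\ge(1-2\zeta)\Phi(\mu)$.*

*Proof.* Let $U$ be the set of inputs that occur in the support of $\mu$. Write $\mu=\mu'+\mu''$, where $\mu'$ is the part with input in $U_z$. Injectivity gives

$$
\Phi((h_z)_*\mu)\ge\Phi(\mu')-\Phi(\mu'')=\Phi(\mu)-2\Phi(\mu''),
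$$

and $\mathbb E_z\Phi(\mu'')\le\zeta\Phi(\mu)$. ∎

If forgetting a coordinate barely lowers $\Phi$, then that coordinate is nearly a function of the others. To state this, for $\mu:R\to\mathbb R$ and $x:R\to U$ let $\mu^x$ be the pushforward of $\mu$ under $\rho\mapsto(\rho,x(\rho))$. Note that

$$
\Phi(\mu^x-\mu^{x'})=2\sum_{\rho:\,x(\rho)\ne x'(\rho)}|\mu(\rho)|^\theta. \tag{4}
$$

**Lemma 3.** *Let $\mu:R\to\mathbb R$, and let $\nu:R\times U\to\mathbb R$ have marginal $\bar\nu$ on $R$. There is a map $x:R\to U$ with*

$$
\Phi(\nu-\mu^x)\le\frac2\gamma\big(\Phi(\nu)-\Phi(\mu)\big)+\frac3\gamma\Phi(\bar\nu-\mu).
$$

*Proof.* Let $x(\rho)$ maximize $|\nu(\rho,\cdot)|$. Fix $\rho$ with $\nu(\rho,\cdot)\neq0$ and scale so that this maximum is 1. Let $t$ be the sum of the $\theta$th powers of the other magnitudes. Those magnitudes sum to at most $t$, so

$$
|\bar\nu(\rho)|^\theta\le(1+t)^\theta\le1+\theta t.
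$$

Hence $\rho$ contributes at least $\gamma t$ to $\Phi(\nu)-\Phi(\bar\nu)$. It contributes at most $2t$ to $\Phi(\nu-\bar\nu^x)$. Summing over $\rho$ gives $\Phi(\nu-\bar\nu^x)\le\frac2\gamma(\Phi(\nu)-\Phi(\bar\nu))$. Two applications of the triangle inequality replace $\bar\nu$ by $\mu$. ∎

## 3 Sparse Solutions as Superpositions of Labelings

**Theorem 4.** *Fix $\varepsilon>0$. Consider inputs $\mathbf A\in\{0,\pm1\}^{d\times d}$ and $\mathbf b\in\{0,1\}^d$, where every column of $\mathbf A$ has exactly $c\le d^\varepsilon$ nonzeros, and $c$ and $d$ are powers of 4. It is NP-hard to distinguish the following cases.*

- **Yes:** *$\mathbf A\mathbf w^\star=\mathbf b$ for some $\mathbf w^\star\in\{0,1\}^d$ with $\|\mathbf w^\star\|_0\le d^\varepsilon$.*
- **No:** *$\|\mathbf A\mathbf w-\mathbf b\|_1\ge d^{-\varepsilon}$ for every $\mathbf w\in\mathbb R^d$ with $\|\mathbf w\|_0\le d^{1-\varepsilon}$.*

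### 3.1 Diagrams

A map $\pi:\mathbb F^\ell\to\mathbb F^{\ell'}$ is *separable* if $\pi(x)=\sum_i\pi_i(x_i)$ for arbitrary maps $\pi_i:\mathbb F\to\mathbb F^{\ell'}$. Linear maps are separable. A separable map is described by $q\ell\ell'$ field elements.

A *diagram* consists of *tables* and *arrows*. Each table $T$ has a length $\ell_T$. An arrow $\pi:T\to T'$ joins distinct tables and is a separable map $\mathbb F^{\ell_T}\to\mathbb F^{\ell_{T'}}$. The *size* of a diagram is its number of tables plus arrows, and its *length* is $\max_T\ell_T$.

A *labeling* chooses $x_T\in\mathbb F^{\ell_T}$ for each table so that $\pi(x_T)=x_{T'}$ for every arrow.

A *$\tau$-superposition* consists of a finite tag set $\mathcal T$ and nonzero functions $\mu_T:\mathcal T\times\mathbb F^{\ell_T}\to\mathbb R$, each with at most $S$ nonzero values, such that every arrow satisfies

$$
\Phi(\pi_*\mu_T-\mu_{T'})\le\tau\,\Phi(\mu_T). \tag{5}
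$$

We will use two consequences of (5). First, the potential cannot grow much along an arrow:

$$
\Phi(\mu_{T'})\le(1+\tau)\Phi(\mu_T). \tag{6}
$$

Second, if the arrows $h_z:T\to T_z$ leaving a single table form a $\zeta$-separating family, then Lemma 2 shows that it cannot shrink much on average:

$$
\mathbb E_z\Phi(\mu_{T_z})\ge(1-2\zeta-\tau)\Phi(\mu_T). \tag{7}
$$

### 3.2 A Fingerprint That Determines the Assignment

**Lemma 5.** *From a constraint graph one can build in polynomial time a diagram of size at most $N^{C-1}$ and length at most $r^4$ with the following properties. If the graph is satisfiable, the diagram has a labeling. If the graph is far from satisfiable, the diagram has no $r^{-3/2}$-superposition.*

*Proof.* **Construction.** Let $D=\lceil\log_rN\rceil\le r$. Give the vertices distinct addresses $a\in\{0,\dots,r-1\}^D$, and extend assignments by zero to unused addresses. Let $\mathcal P_l$ be the space of polynomials of degree at most $l(r-1)m$.

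For an assignment $\xi$, a seed $z\in\mathbb F^D$ and $0\le l\le D$, define

$$
F_{z,a,l}=\sum_{a':\ a'_j=a_j\text{ for all }j>l}\xi_{a'}\prod_{j\le l}(Y-z_j)^{ma'_j}\ \in\mathcal P_l.
$$

Then $F_{z,a,0}=\xi_a$. The polynomial $F_z=F_{z,a,D}$ does not depend on $a$, and we call it the fingerprint.

For a tuple $u=(u_0,\dots,u_{r-1})$ of polynomials and $y\in\mathbb F$, put $H_y(u)=\sum_iu_i\,(Y-y)^{mi}$. For $l\ge1$, grouping the terms above by the digit $a'_l$ gives

$$
F_z=H_{z_l}(u),\qquad F_{z,a,l}=H_{z_l}(u'),\qquad F_{z,a,l-1}=u'_{a_l}, \tag{8}
$$

where $u\in\mathcal P_{D-1}^r$ and $u'\in\mathcal P_{l-1}^r$ do not depend on $z_l$.

The diagram has the following tables, for every seed $z$ and vertex $a$. Here $z_{-l}$ is $z$ with its $l$th coordinate omitted.

| Table | Alphabet | Intended label |
|---|---|---|
| $R_z$ | $\mathcal P_D$ | $F_z$ |
| $R_{z,a,l}$, $\ 0\le l\le D$ | $\mathcal P_D\times\mathcal P_l$ | $(F_z,F_{z,a,l})$ |
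| $T_{z_{-l},a,l}$, $\ 1\le l\le D$ | $\mathcal P_{D-1}^r\times\mathcal P_{l-1}^r$ | $(u,u')$ from (8) |

Its arrows are

$$
\begin{aligned}
T_{z_{-l},a,l}&\to R_{z,a,l}: &(u,u')&\mapsto(H_{z_l}(u),H_{z_l}(u')),\\
T_{z_{-l},a,l}&\to R_{z,a,l-1}: &(u,u')&\mapsto(H_{z_l}(u),u'_{a_l}),\\
R_z&\to R_{z,a,D}: &\rho&\mapsto(\rho,\rho),\\
R_{z,a,0}&\to R_z: &(\rho,v)&\mapsto\rho,\\
R_{z,a,0}&\to R_{z,a',0}: &(\rho,v)&\mapsto(\rho,\pi_e(v))\quad\text{for each edge }e=(a,a').
\end{aligned}
$$

All of these maps are separable. The length is at most $2r(D(r-1)m+1)\le r^4$. Since $q^D\le qN^{32/\gamma+1}$, the size is $O(NDq^D)\le N^{C-1}$. If $\xi$ satisfies the graph, the intended labels form a labeling.

**Soundness.** We first check that the maps $(u,u')\mapsto(H_y(u),H_y(u'))$ are $2r\delta$-separating. Given at most $2S$ inputs, apply Lemma 1 to the polynomials occurring in each of the $2r$ positions. For the seed $y$, keep the inputs whose entries are all kept by Lemma 1.

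Suppose two kept inputs have the same image. Reducing modulo $(Y-y)^m$ shows that their entries $u_0$ have the same residue, so these entries are equal. Subtract $u_0$, divide by $(Y-y)^m$, and repeat. This shows that the tuples $u$ agree, and the same argument applies to $u'$.

Now take a $\tau$-superposition with $\tau=r^{-3/2}$. Write $\mu_z$ and $\mu_{z,a,l}$ for its functions on $R_z$ and $R_{z,a,l}$, and let $\sigma=\mathbb E_z\Phi(\mu_z)>0$. The table $T_{z_{-l},a,l}$ does not depend on $z_l$, so (6) and (7) give

$$
\mathbb E_z\Phi(\mu_{z,a,l-1})\le\frac{1+\tau}{1-4r\delta-\tau}\,\mathbb E_z\Phi(\mu_{z,a,l}).
$$

The third kind of arrow gives $\mathbb E_z\Phi(\mu_{z,a,D})\le(1+\tau)\sigma$. Chaining these bounds yields

$$
\mathbb E_z\Phi(\mu_{z,a,0})\le\big(1+O(r^{-1/2})\big)\sigma .
$$

In words, recording the value of a vertex next to the fingerprint adds almost no potential. Apply Lemma 3 to the fourth kind of arrow. It gives maps $x_{z,a}$ from tagged fingerprints to $\mathbb F$ with

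$$
\mathbb E_z\Phi(\mu_{z,a,0}-\mu_z^{x_{z,a}})=O(r^{-1/2})\sigma.
$$

For an edge $e=(a,a')$, push this estimate along the last kind of arrow and compare it with the estimate for $a'$. By (4) and (5),

$$
\mathbb E_z\sum_\rho|\mu_z(\rho)|^\theta\,\mathbf 1\{\pi_e(x_{z,a}(\rho))\ne x_{z,a'}(\rho)\}=O(r^{-1/2})\sigma.
$$

For fixed $z$ and $\rho$, the values $x_{z,a}(\rho)$ form an assignment. If the graph is far from satisfiable, the average of the left side over the edges is therefore at least $c_0\sigma$. This is a contradiction for large $N$. ∎

### 3.3 Shortening the Tables

The alphabets in Lemma 5 are too large to list. We now reduce the length toward $m$ while increasing the size only slightly. Let $B=\lceil\sqrt r\rceil$.

**Lemma 6.** *From a diagram $\mathcal D$ of length $\ell\le r^4$ one can build in polynomial time a diagram $\mathcal D'$ of length at most $m+2\lceil\ell/B\rceil$, whose size is larger by a factor $O(B^3q^{B+1})=N^{o(1)}$. If $\mathcal D$ has a labeling, so does $\mathcal D'$. If $\mathcal D'$ has a $\tau$-superposition with $\delta\le\tau\le r^{-2}$, then $\mathcal D$ has an $O(r\tau)$-superposition.*

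*Proof.* **Construction.** For $y\in\mathbb F$ and a vector $u$ of length at most $\ell$, let

$$
G_y(u)=Y^mu\bmod(Y-y)^m\in\mathbb F^m.
$$

For $\rho\in\mathbb F^m$, the sum $\rho+G_y(u)$ is the residue of $\rho+Y^mu$. By Lemma 1,

$$
\text{the maps }(\rho,u)\mapsto\rho+G_y(u)\text{ are }\delta\text{-separating.} \tag{9}
$$

Split the coordinates of each table $T$ into $B$ blocks, possibly empty, of length at most $\lceil\ell/B\rceil$. Write $x=(x^1,\dots,x^B)$.

For each arrow $\pi:T\to T'$ and each $y\in\mathbb F$, call $G_y\circ\pi$ a *port* of $T$ and $G_y$ a port of $T'$. A port $p$ is separable, so we can fix a decomposition $p(x)=\sum_lp_l(x^l)$ into separable maps.

The *probes* of $T$ are the tuples $(G_{z_1},\dots,G_{z_B})$ for $z\in\mathbb F^B$, which we denote simply by $z$, together with the hybrids

$$
g^t=(p_1,\dots,p_t,G_{z_{t+1}},\dots,G_{z_B}),\qquad 0\le t\le B, \tag{10}
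$$

for all ports $p$ of $T$ and all $z$.

For each probe $g$ and each $I\subseteq[B]$ with $|I|\le2$, the diagram $\mathcal D'$ has a table $[g;I]$. Its name consists only of $T$, $I$ and $(g_l)_{l\notin I}$, so probes that agree outside $I$ share this table. Define

$$
\phi_{g;I}(o,x)=\Big(o+\sum_{l\notin I}g_l(x^l),\ (x^l)_{l\in I}\Big),\qquad o\in\mathbb F^m.
$$

The alphabet of $[g;I]$ is the codomain of $\phi_{g;I}$. There are two kinds of arrows.

- For $l\in I$, an arrow $[g;I]\to[g;I\setminus\{l\}]$ adds $g_l(x^l)$ to the first component and forgets $x^l$. Composing it with $\phi_{g;I}$ gives $\phi_{g;I\setminus\{l\}}$.
- For each $\pi:T\to T'$ and each $y$, an identity arrow joins the table $[G_y\circ\pi;\emptyset]$ of $T$ to the table $[G_y;\emptyset]$ of $T'$.

These arrows are separable, and the bounds on length and size follow by counting. A labeling $(x_T)$ of $\mathcal D$ gives the labeling $\phi_{g;I}(0,x_T)$ of $\mathcal D'$.

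**Soundness.** Take a $\tau$-superposition of $\mathcal D'$ and fix a table $T$ of $\mathcal D$. Write $\mu_{g;I}$ for the function on $[g;I]$, and put $\mu_g=\mu_{g;\emptyset}$ and $\sigma=\mathbb E_z\Phi(\mu_z)$. We will construct a single function $\nu$ on tagged pairs $(o,x)$ that explains all the ports of $T$.

*Step 1: decoding for each seed.* Applying (7) and (9) once or twice gives

$$
\mathbb E_z\Phi(\mu_{z;I})\le(1+O(\tau))\sigma.
$$

For fixed $z$, change coordinates on $[z;I]$ by adding $\sum_{l\in I}G_{z_l}(x^l)$ to the first component. The arrows among these tables then simply forget blocks. By (5), the marginal of $\mu_{z;I}$ is within $O(\tau)\sigma$ of $\mu_z$ on average. Lemma 3 therefore gives maps $x_{z,I}$ with

$$
\mathbb E_z\Phi(\mu_{z;I}-\mu_z^{x_{z,I}})=O(\tau)\sigma. \tag{11}
$$

Let $x_z=(x_{z,\{1\}},\dots,x_{z,\{B\}})$. For $I=\{l,j\}$, push (11) to $[z;\{l\}]$ and to $[z;\{j\}]$, and use (4). This shows that the points where $x_{z,I}$ differs from $(x_{z,\{l\}},x_{z,\{j\}})$ carry $O(\tau)\sigma$ of the potential of $\mu_z$ on average. So (11) remains true when $x_{z,I}$ is replaced by the corresponding blocks of $x_z$.

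Let $\nu_z$ be the pushforward of $\mu_z$ under the map that keeps the tag and sends $\rho$ to $(o,x)$, where $x$ is the value of $x_z$ and $o=\rho-\sum_lG_{z_l}(x^l)$. This map is injective, because $\phi_{z;\emptyset}$ undoes it. Hence $\nu_z$ is nonzero, has at most $S$ nonzero values, and satisfies $\Phi(\nu_z)=\Phi(\mu_z)$. In the original coordinates, we have shown that

$$
\mathbb E_z\Phi\big(\mu_{z;I}-(\phi_{z;I})_*\nu_z\big)=O(\tau)\sigma\qquad\text{for all }|I|\le2. \tag{12}
$$

*Step 2: the decoding hardly depends on the seed.* Suppose that $z$ and $z'$ differ only in coordinate $l$. The map $\phi_{z;\{l\}}=\phi_{z';\{l\}}$ is injective on the support of $\nu_z$, since $\phi_{z;\emptyset}$ factors through it. It is likewise injective on the support of $\nu_{z'}$.

Each fiber of this map thus contains at most two points of the support of $\nu_z-\nu_{z'}$. If there are two, they differ in some block $j\ne l$, and $\phi_{z;\{l,j\}}$ separates them. The latter map also keeps different fibers apart. Therefore

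$$
\Phi(\nu_z-\nu_{z'})\le\sum_{j\ne l}\Phi\big((\phi_{z;\{l,j\}})_*(\nu_z-\nu_{z'})\big).
$$

The tables $[z;\{l,j\}]$ and $[z';\{l,j\}]$ coincide. When $z$ is uniform and $z'$ resamples its $l$th coordinate, (12) bounds the expectation of the right side by $O(B\tau)\sigma$.

Resampling all coordinates one at a time gives $\mathbb E\,\Phi(\nu_z-\nu_{z'})=O(r\tau)\sigma$ for independent $z$ and $z'$. Fix a value of $z'$ that attains this bound, and set $\nu=\nu_{z'}$. Then $\Phi(\nu)=(1+O(r\tau))\sigma$, and

$$
\mathbb E_z\Phi\big(\mu_z-(\phi_{z;\emptyset})_*\nu\big)=O(r\tau)\Phi(\nu). \tag{13}
$$

*Step 3: from random probes to ports.* Fix a port $p$. For the hybrids (10), let

$$
E_t=\mathbb E_z\Phi\big(\mu_{g^t}-(\phi_{g^t;\emptyset})_*\nu\big).
$$

The probes $g^{t-1}$ and $g^t$ share the table $[g^t;\{t\}]$. Its error

$$
e=\mu_{g^t;\{t\}}-(\phi_{g^t;\{t\}})_*\nu
$$

has at most $2S$ nonzero values and does not depend on $z_t$. Also, $\Phi(\mu_{g^t;\{t\}})\le\Phi(e)+\Phi(\nu)$.

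Apply (5) to the arrows from this table to $[g^{t-1};\emptyset]$ and to $[g^t;\emptyset]$. For the former, also apply Lemma 2 and (9) to $e$. We obtain

$$
(1-2\delta-\tau)\,\mathbb E\,\Phi(e)\le E_{t-1}+\tau\Phi(\nu),\qquad E_t\le(1+\tau)\,\mathbb E\,\Phi(e)+\tau\Phi(\nu).
$$

So $E_t\le(1+O(\tau))E_{t-1}+O(\tau)\Phi(\nu)$. Starting from (13) and using $B\tau\le1$, we get

$$
\Phi\big(\mu_p-(\phi_{p;\emptyset})_*\nu\big)=E_B=O(r\tau)\Phi(\nu). \tag{14}
$$

*Step 4: the arrows of $\mathcal D$.* Construct $\nu_T$ in this way for every table $T$, and regard the offset $o$ as part of the tag. For an arrow $\pi:T\to T'$, let $e=\pi_*\nu_T-\nu_{T'}$, and let $h_y(o,x)=o+G_y(x)$. For every $y$, the estimate (14) for the two ports and the identity arrow between them give

$$
\Phi((h_y)_*e)=O(r\tau)\big(\Phi(\nu_T)+\Phi(\nu_{T'})\big).
$$

By Lemma 2 and (9), the same bound holds for $\Phi(e)$. Finally, $\Phi(\nu_{T'})\le\Phi(\nu_T)+\Phi(e)$ and $r\tau=o(1)$. Hence $\Phi(e)=O(r\tau)\Phi(\nu_T)$, as required. ∎

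### 3.4 Proof of Theorem 4

Choose $\gamma\le\varepsilon/5$. Apply Lemma 5, and then apply Lemma 6 eight times. The final diagram has size at most $N^C\le Q^\gamma$. Each application replaces the length $\ell$ by at most $m+2+2\ell/B$, so the final length is at most

$$
\frac{m+2}{1-2/B}+r^4(2/B)^8\le(1+\gamma)m.
$$

Every alphabet therefore has at most $Q^{1+\gamma}$ elements.

If the graph is satisfiable, the final diagram has a labeling. A $\delta$-superposition of the final diagram would give an $O(r^8\delta)=O(r^{-2})$-superposition of the first. By Lemma 5, none exists when the graph is far from satisfiable.

Introduce one real variable $\mu_T(x)$ for every table $T$ and every $x$ in its alphabet. The system $\mathbf A\mathbf w=\mathbf b$ consists of the equations

$$
\pi_*\mu_T=\mu_{T'}\quad\text{for every arrow},\qquad\sum_x\mu_T(x)=1\quad\text{for every table}.
$$

Let $c$ be the least power of 4 exceeding $Q^\gamma$. A variable of $T$ appears once for each arrow incident to $T$. Repeat the normalization equation of $T$ until each of its variables appears exactly $c$ times.

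Let $d$ be the least power of 4 exceeding $Q^{1+3\gamma}$. Pad to $d\times d$ with zero rows and copies of an existing column. Copies do not help a sparse solution, since their weights can be merged. The construction takes polynomial time, and for large $N$,

$$
Q^\gamma<c\le d^\varepsilon,\qquad S\ge d^{1-\varepsilon},\qquad Q^{-3\gamma}\ge d^{-\varepsilon}.
$$

A labeling gives a 0/1 solution with one nonzero per table. This is the Yes case.

Conversely, suppose that $\|\mathbf w\|_0\le S$ and $\|\mathbf A\mathbf w-\mathbf b\|_1<Q^{-3\gamma}$. Each $\mu_T$ sums to at least $1/2$, so $\Phi(\mu_T)\ge1/2$. The error of each arrow has at most $2S\le Q$ nonzero values. By Hölder's inequality,

$$
\Phi(\pi_*\mu_T-\mu_{T'})\le Q^{1-\theta}Q^{-3\gamma\theta}\le Q^{-\gamma}\le\delta/2.
$$

So $\mathbf w$ is a $\delta$-superposition with a single tag. This is impossible when the graph is far from satisfiable, which gives the No case. ∎

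## 4 Sparsity Methods and Their Limits

Table 1 summarizes the consequences. We state them for deterministic algorithms under $\mathrm P\ne\mathrm{NP}$. In each proof, a successful output can be checked to rule out the No case. The same statements therefore hold for randomized algorithms unless $\mathrm{NP}=\mathrm{RP}$.

**Table 1.** What polynomial-time methods can guarantee.

| Task | Achievable | NP-hard |
|---|---|---|
| Loss after pruning to $K$ weights | $O(\lVert\mathbf w^\star\rVert_1^2/K)$ | $\lVert\mathbf w^\star\rVert_1^2/K^{1+\varepsilon}$ |
| Interpolation with least $\ell_p^p$ penalty | factor $d^{1-p}$ | factor $d^{1-p-\varepsilon}$ |
| Interpolation when $d^\varepsilon$ weights suffice | $d$ weights | $(1-\varepsilon)d$ weights |

To obtain standardized data from Theorem 4, take $n=d$, $\mathbf X=\sqrt{d/c}\,\mathbf A$ and $\mathbf y=t\sqrt{d/c}\,\mathbf b$ for a scale $t>0$. By the Cauchy–Schwarz inequality,

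$$
\mathcal L(\mathbf w)=\frac{\|\mathbf A\mathbf w-t\mathbf b\|_2^2}{2c}\ge\frac{\|\mathbf A\mathbf w-t\mathbf b\|_1^2}{2d^{1+\varepsilon}}. \tag{15}
$$

### 4.1 Pruning to a Budget

Magnitude pruning aims to minimize $\mathcal L$ subject to $\|\mathbf w\|_0\le K$. A simple competitor is to solve the $\ell_1$ problem and apply its dropout rule once. The guarantee for this competitor is a version of Maurey's sampling argument [15].

**Corollary 7.** *Suppose that the data are standardized and $\mathbf X\mathbf w^\star=\mathbf y$.*

1. *Let $\widehat{\mathbf w}$ be an interpolant of least $\ell_1$ norm. Mask its nonzero entries using the $\ell_1$ rule with $\lambda=3\|\widehat{\mathbf w}\|_1/K$. With probability at least $1/3$, the result has at most $K$ nonzeros and loss at most $9\|\mathbf w^\star\|_1^2/(2K)$.*
2. *Fix $\beta\in(0,1]$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns at most $K$ nonzeros with loss at most $\|\mathbf w^\star\|_1^2/K^{1+\beta}$. This holds even under the promise that $\|\mathbf w^\star\|_0\le K^\beta$.*

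*Proof.* For the first part, the expected number of nonzeros is at most $\|\widehat{\mathbf w}\|_1/\lambda=K/3$. By (2), the expected loss is $\lambda\|\widehat{\mathbf w}\|_1/2$. Apply Markov's inequality to both quantities.

For the second part, take $\varepsilon=\beta/10$, $t=1$ and $K=\lfloor d^{1-\varepsilon}\rfloor$. In the Yes case the algorithm would reach loss $O(d^{-1-6\varepsilon})$. In the No case, (15) shows that every $K$-sparse vector has loss at least $\frac12d^{-1-3\varepsilon}$. ∎

### 4.2 Variational Dropout and Other Non-Convex Penalties

**Corollary 8.** *Fix $\lambda,\beta>0$ and $p\in[0,1)$. Let $\omega$ be nondecreasing and vanish only at zero, with $\omega(t)=O(t^p)$ as $t\to\infty$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm minimizes $\mathcal L(\mathbf w)+\lambda\sum_j\omega(|w_j|)$ on standardized data within a factor $d^{1-p-\beta}$. The same holds for minimizing the penalty subject to $\mathbf X\mathbf w=\mathbf y$.*

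*Proof.* Take $\varepsilon=\beta/5$ and $t=\lceil2d^{1+2\varepsilon}\rceil$. In the Yes case, $t\mathbf w^\star$ has zero loss and penalty $O(d^{p+3\varepsilon})$.

In the No case, consider any $\mathbf w$. If more than $d^{1-\varepsilon}$ of its entries have magnitude at least 1, its penalty is at least $\omega(1)d^{1-\varepsilon}$. Otherwise, deleting the entries smaller than 1 leaves a $d^{1-\varepsilon}$-sparse vector and changes $\mathbf A\mathbf w$ by at most $cd$ in $\ell_1$ norm. In that case

$$
\|\mathbf A\mathbf w-t\mathbf b\|_1\ge td^{-\varepsilon}-cd\ge d^{1+\varepsilon},
$$

so $\mathcal L(\mathbf w)\ge d/2$ by (15). The optimal values in the two cases thus differ by a factor of order at least $d^{1-p-4\varepsilon}$. ∎

For interpolation with $\omega(t)=t^p$, the exponent is sharp. The interpolant $\widehat{\mathbf w}$ of least $\ell_1$ norm satisfies

$$
\|\widehat{\mathbf w}\|_p^p\le d^{1-p}\|\widehat{\mathbf w}\|_1^p\le d^{1-p}\|\mathbf w\|_p^p
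$$

for every interpolant $\mathbf w$.

The corollary covers the effective penalties found in [1], for any fixed $\lambda$. For variational dropout [16], $f$ increases from zero and grows logarithmically. Taking $\eta=t^2$ in (3) gives $\omega(t)=O(\log t)$, and also $\omega(t)\ge\frac12\min\{t^2,f(1)\}$. For hard concrete gates [17], $f$ increases from zero and is bounded. Neither objective can be approximated within $d^{1-\beta}$. The same is true of the $\ell_0$, MCP and SCAD penalties, and of the log-sum penalty normalized to vanish at zero.

### 4.3 Exact Interpolation

When the fit must be exact, it is hard to remove even one percent of the weights.

**Corollary 9.** *For every $\beta>0$, it is NP-hard to distinguish an integer linear system in $d'$ variables that has a solution with at most $d'^{\,\beta}$ nonzeros from one in which every real solution has more than $(1-\beta)d'$ nonzeros.*

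*Proof.* We use distance amplification in the style of [18]. Since $d$ is a square, there is an explicit constant-degree expander on $[d]$ [19]. A suitable power of it has degree $\Delta=d^{\Theta(\varepsilon)}$, and its nontrivial normalized eigenvalues have magnitude at most $d^{-\varepsilon}$. By the expander mixing lemma, any set of $d^{1-\varepsilon}$ or more vertices is adjacent to all but at most $d^{1-\varepsilon}$ vertices.

For each vertex, form the real polynomial whose $\Delta$ coefficients are the entries of $\mathbf w$ at its neighbors. Add $\Delta^2$ variables, constrained to equal its values at $1,\dots,\Delta^2$. The new system has $d'=d(1+\Delta^2)$ variables.

In the Yes case it has a solution with at most $d^\varepsilon(1+\Delta^3)$ nonzeros. In the No case, every solution has $\|\mathbf w\|_0>d^{1-\varepsilon}$. All but an $o(1)$ fraction of the polynomials are then nonzero, and each of these has fewer than $\Delta$ roots. So $(1-o(1))d'$ variables are nonzero. Take $\varepsilon$ small relative to $\beta$. ∎

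### 4.4 Deep Networks

The lower bound persists when the sparse model may be nonlinear and the data distribution is known exactly.

**Corollary 10.** *Fix $\beta>0$. An algorithm is given the covariance of a centered Gaussian vector $(\mathbf x,y)\in\mathbb R^{d'}\times\mathbb R$ with $\mathbb Ey^2=1$. It is promised that $y$ is an exact linear function of at most $d'^{\,\beta}$ features. Unless $\mathrm P=\mathrm{NP}$, it cannot always find in polynomial time a set $J$ of at most $d'^{\,1-\beta}$ features for which some measurable function $F$ has*

$$
\mathbb E\,(y-F(\mathbf x_J))^2\le1-1/d'.
$$

*Proof.* Take $\varepsilon<\min\{\beta,1/2\}$ and $d'=d+1$. Let $\mathbf g\sim\mathcal N(0,\mathbf I_d)$ and $y\sim\mathcal N(0,1)$ be independent. With $\mathbf a_j$ the $j$th column of $\mathbf A$, set

$$
x_0=y-d^2\langle\mathbf b,\mathbf g\rangle,\qquad x_j=d^2\langle\mathbf a_j,\mathbf g\rangle\quad(1\le j\le d).
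$$

In the Yes case, $y=x_0+\sum_jw_j^\star x_j$. In the No case, a linear predictor on $J$ with coefficients $(w_0,\mathbf w)$ has error

$$
(1-w_0)^2+d^4\|\mathbf A\mathbf w-w_0\mathbf b\|_2^2\ \ge\ (1-w_0)^2+d^{3-2\varepsilon}w_0^2\ \ge\ 1-d^{-2}.
$$

For jointly Gaussian variables, the best predictor from $\mathbf x_J$ is linear, and its error is computable from the covariance. A successful algorithm would therefore distinguish the two cases. ∎

A network reads no more inputs than it has nonzero weights. So the corollary applies to every architecture and every efficient procedure for training and pruning it. On these instances, a perfect *dense* model is found by solving a linear system.

## 5 Discussion

The duality of [1] turns the choice of a sparsity method into the choice of a penalty. In the worst case, the advantage of a non-convex penalty over $\ell_1$ cannot be realized efficiently, whatever mask distribution or optimizer is used. The hard instances are carefully structured, and the reduction has a large polynomial exponent. Our results therefore do not conflict with the success of these methods on well-conditioned or natural data.

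The lower bounds concern methods that must return a sparse or low-penalty model. They do not determine how many samples an efficient estimator with unrestricted output needs. For that problem, conditional lower bounds quadratic in the sparsity appear in [20, 21]. Whether nearly $d$ samples are necessary is asked in [22], and we do not settle it.

Theorem 4 also bears on lattices. Take the lattice $\{(d\mathbf A\mathbf w,\mathbf w):\mathbf w\in\mathbb Z^d\}$ and the target $(d\mathbf b,\mathbf 0)$. The distance is at most $d^{\varepsilon/2}$ in the Yes case and at least $d^{(1-\varepsilon)/2}$ in the No case. Hence the Euclidean closest vector problem is NP-hard to approximate within $d^{1/2-\varepsilon}$, just below the factor at which it lies in coNP [23]. An almost-polynomial factor was proved in [9], and a small fixed polynomial factor has been announced using Reed–Solomon constraints in characteristic two [24]. We claim no priority for the discrete problem. Hardness for integer or binary coefficients does not by itself give the statement for real coefficients that regression requires.

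## Appendix A: Proof of Lemma 1

Let $U$ be a nonempty set of at most $2S$ polynomials of degree less than $r^5$. Put $h=\lfloor q^{1-\gamma/2}\rfloor+1$. Then

$$
h^{m+1}>q^{1+(1-\gamma)m}\ge q|U|,\qquad (m+1)hr^5\le r^6q^{1-\gamma/2}\le\delta q.
$$

For a polynomial $P(Y,V_0,\dots,V_{m-1})$, write $P[u]=P(Y,u,u',\dots,u^{(m-1)})$, using formal derivatives. If all individual degrees of $P$ are less than $h$, then $\deg P[u]<\delta q$ for every $u\in U$.

By the first inequality, some nonzero $P_0$ of this kind satisfies the $q|U|$ linear conditions $P_0[u](z)=0$, for $u\in U$ and $z\in\mathbb F$. The degree bound then forces $P_0[u]=0$ for all $u\in U$.

Define $P_i$ by differentiating $P_{i-1}$ with respect to the variable $V_j$ of largest index that occurs in it. Since $q$ is prime and $h<q$, each $P_i$ is nonzero. The sequence ends in a nonzero polynomial in $Y$ alone. So for each $u\in U$ there is a least index $i(u)\ge1$ with $P_{i(u)}[u]\ne0$. Set

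$$
U_z=\{u\in U:P_{i(u)}[u](z)\ne0\}.
$$

Each $u$ is missing from $U_z$ for fewer than $\delta q$ seeds.

It remains to prove injectivity. Suppose that distinct $u,v\in U_z$ agree modulo $(Y-z)^m$. Then $P_i[u](z)=P_i[v](z)$ for every $i$. For a member of $U_z$, the index $i(u)$ is the first at which this value is nonzero. Hence $u$ and $v$ have the same index $i$, and $P_{i-1}[u]=P_{i-1}[v]=0$.

Let $V_j$ be the variable with $P_i=\partial P_{i-1}/\partial V_j$. The difference $e=v-u$ vanishes at $z$ to some exact order $t$, where $j<m\le t<q$. Thus $e^{(j)}$ vanishes to exact order $t-j\ge1$, and the derivatives of lower order vanish to higher order. Taylor expansion of $P_{i-1}$ gives

$$
0=P_{i-1}[v]-P_{i-1}[u]\equiv P_i[u]\,e^{(j)}\pmod{(Y-z)^{t-j+1}}.
$$

The right side is nonzero modulo $(Y-z)^{t-j+1}$ because $P_i[u](z)\ne0$. This is a contradiction. ∎

## References

[1] D. LeJeune, H. Javadi, and R. G. Baraniuk. The flip side of the reweighted coin: Duality of adaptive dropout and regularization. *NeurIPS*, 2021.

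[2] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

[3] D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. *Math. Program.*, 2011.

[4] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*, 2017.

[5] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.

[6] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theor. Comput. Sci.*, 1998.

[7] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.

[8] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

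[9] I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.

[10] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[11] I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022.

[12] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *J. ACM*, 1998.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[14] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[16] D. Molchanov, A. Ashukha, and D. Vetrov. Variational dropout sparsifies deep neural networks. *ICML*, 2017.

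[17] C. Louizos, M. Welling, and D. P. Kingma. Learning sparse neural networks through $L_0$ regularization. *ICLR*, 2018.

[18] N. Alon, J. Bruck, J. Naor, M. Naor, and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inf. Theory*, 1992.

[19] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 1981.

[20] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

[21] R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

[22] G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

[23] D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *J. ACM*, 2005.

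[24] OpenAI. Ten advances in mathematics and theoretical computer science. Manuscript, 2026. (Cited from memory. No result from it is used here.)
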